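\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Surplus Pole Analysis of the Simplified Refined Instrumental
Variable Method for Continuous-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Simplified Refined Instrumental Variable method for
Continuous-time systems (SRIVC) when the model has the correct numerator
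degree but $\ell\geq1$ poles too many, a case admitted by the existing
consistency theory. The system is stable and not aliased, the noise is
stationary and Gaussian, and a persistently exciting input is applied through
a first-order hold or, for a strictly proper system, a zero-order hold. We
prove that the SRIVC fixed-point equations have a solution near the true
parameter, of full degree and with stable poles in the Nyquist band, with
probability tending to $1/2$ if $\ell=1$ and to $0$ if $\ell\geq2$. We then
describe the least squares estimate when the poles are confined to a closed
half-strip inside this region and the degree is allowed to drop. For white
noise, any number of surplus poles costs half a parameter, and for
$\ell\geq2$ the estimate retains none, one or all of them with limiting
probabilities $1/2$, $1/4$ and $1/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

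The SRIVC method \cite{Young1980} fits a continuous-time (CT) transfer
function directly to sampled data. Its user has to choose the degrees $n$ and
$m$ of the denominator and numerator, and the true degrees $n^*$ and $m^*$
are seldom known. Any search over model orders therefore runs the algorithm on
models that have too many poles. Our objective is to find out what happens to
these surplus poles.

The question comes from the consistency analysis of Pan, Gonz\'alez, Welsh and
Rojas \cite{Pan2020}. Following the discrete-time (DT) theory
\cite{Soderstrom1983}, they assume only that $\min(n-n^*,m-m^*)=0$. To cover
$n>n^*$, they normalise the constant term of the denominator, so that the true
system is the model whose first $\ell=n-n^*$ denominator coefficients
$a_1,\dots,a_\ell$ vanish. This keeps the relevant Sylvester matrix
non-singular. However, their genericity argument uses analyticity in the
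parameters, which is established for $a_1\neq0$, together with positivity at
the true parameter, where now $a_1=0$. The surplus poles of the true system
are at infinity, and every neighbourhood of it contains unstable and aliased
models. Both kinds are excluded by the assumptions in \cite{Pan2020}. A
solution of the limiting equations at such a point need not be approached by
solutions of the finite-sample equations.

To our knowledge, later work has not addressed this. The efficiency and
closed-loop analyses in \cite{Pan2020b,Pan2021} take $n=n^*$ and $m=m^*$. The
multisine estimator of \cite{Gonzalez2021} keeps the weaker degree condition,
but its input does not pass through a hold. The cost of an overfitted
numerator is examined in \cite{Gonzalez2018}; there the true parameter is an
interior point of the model set.

We give two main results for $m=m^*$, a known input hold and stationary
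Gaussian noise. The first concerns fixed points near the true parameter that
meet the stability and sampling assumptions of \cite{Pan2020}. One exists with
probability tending to $1/2$ when $\ell=1$, and to $0$ when $\ell\geq2$. These
limits are the same for every system, input and noise spectrum satisfying the
assumptions of Section~\ref{sec:main}, so the failure is not confined to a
non-generic set. The second result describes the minimiser of the sum of
squares that SRIVC aims to minimise, when the poles are restricted to a closed
stable half-strip inside the Nyquist band. With probability tending to one,
the minimiser uses $0$, $1$ or $\ell$ surplus poles and no number in between.
We locate these poles and find the probability of each case. For white noise,
the likelihood ratio statistic has the same limit for every $\ell\geq1$, with
mean $1/2$. We also show that the statistic can diverge if aliased poles are
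allowed.

Several classical ideas are used. A half chi-squared limit on a boundary goes
back to Chernoff \cite{Chernoff1954}; see also \cite{Self1987}, and
\cite{Drton2009} for cusps. Reading the impulse response of a chain of lags as
the density of a delay is due to Elmore \cite{Elmore1948}, and equal lags are
known to give the least variable delay \cite{Aldous1987}. Our divergence
argument follows the pattern of \cite{Hartigan1985}, and a related effect of
pole-zero cancellation in DT was found in \cite{Hannan1982}. What is needed in
addition is a description of the sampled model that is uniform as several
poles tend to infinity at unrelated speeds. In some cases the number of
surplus poles is decided by terms that are exponentially small in their
distance from the origin.

Section~\ref{sec:pre} introduces the system and the estimator, and
Section~\ref{sec:main} states and proves the results. An example is worked out
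in Section~\ref{sec:ex}, and Section~\ref{sec:conclusion} concludes. The
supporting lemmas are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Time is measured in sampling periods, so the Nyquist frequency is $\pi$. Let
$d=1$ for a zero-order hold (ZOH) input and $d=2$ for a first-order hold (FOH)
input. The hold equivalent of a proper transfer function $F(p)$ is
\[
 \D[F](z)=\frac{(z-1)^d}{z}\sum_{k\geq0}s(k)z^{-k},
\]
where $s$ is the inverse Laplace transform of $F/p^d$. It is a proper rational
filter, and its denominator can be taken as $\prod(z-e^{p_i})$, where the
$p_i$ are the poles of $F$. If $F/p^d$ has relative degree at least two, then
$s(0)=0$ and $\D[F]=\Sm s$, where
\[
 \Sm s=\frac{(z-1)^d}{z}\sum_{k\geq1}s(k)z^{-k}.
\]

The true system is $G^*=B^*/A^*$, with $\deg B^*=m$, $\deg A^*=n^*\geq1$ and
$A^*(0)=1$. The data are $u_k$ and
\[
 y_k=(\D[G^*]u)_k+v_k,\qquad k=1,\dots,N.
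\]
The system and all prefilters start from rest. The model is $G=B/A$, where
\[
 B(p)=b_0p^m+\dots+b_m,\qquad A(p)=a_1p^n+\dots+a_np+1,\qquad n=n^*+\ell,
\]
and $\theta=[a_1\;\dots\;a_n\;b_0\;\dots\;b_m]^\top$. The true parameter
$\theta^*$ has $a_1=\dots=a_\ell=0$. The model error, the residual and the
loss are
\[
 E_\theta=\D[G]-\D[G^*],\qquad
 \varepsilon_k(\theta)=v_k-(E_\theta u)_k,\qquad
 V_N(\theta)=\sum_{k=1}^N\varepsilon_k(\theta)^2 .
\]

Let $\D_y$ denote the hold equivalent used for the output prefilters. The
SRIVC regressor and instrument vectors are \cite{Pan2020,Pan2020b}
\begin{align*}
 \varphi&=\big[-\D_y[p^n/A]y\;\;\dots\;\;-\D_y[p/A]y\quad
          \D[p^m/A]u\;\;\dots\;\;\D[1/A]u\big]^\top,\\
 \hat\varphi&=\big[-\D[p^nB/A^2]u\;\;\dots\;\;-\D[pB/A^2]u\quad
          \D[p^m/A]u\;\;\dots\;\;\D[1/A]u\big]^\top .
\end{align*}
One iteration replaces $\theta$ by the solution $\theta^+$ of
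$\sum_k\hat\varphi_k\{(\D_y[1/A]y)_k-\varphi_k^\top\theta^+\}=0$. Since
$\D_y[A/A]=1$, this equation is the same as
\begin{equation}\label{eq:update}
 \sum_{k=1}^N\hat\varphi_k\varepsilon_k(\theta)
 =\sum_{k=1}^N\hat\varphi_k\varphi_k^\top(\theta^+-\theta).
\end{equation}

\begin{definition}
A vector $\theta$ is \emph{admissible} if $\deg A=n$, $A$ and $B$ are coprime,
and all zeros of $A$ satisfy $\re p<0$ and $|\im p|\leq\pi$.
\end{definition}

\begin{definition}
Any solution $\theta^+$ of \eqref{eq:update} is an \emph{update} of $\theta$.
We call $\theta$ a \emph{fixed point} if it is an update of itself, that is,
if $\sum_k\hat\varphi_k\varepsilon_k(\theta)=0$.
\end{definition}

Iterates of degree $n$ that satisfy Assumptions 4 and 7 of \cite{Pan2020} are
admissible. The normal matrix in \eqref{eq:update} is not required to be
invertible. At an admissible point, $\hat\varphi$ is the gradient of the model
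output, so the admissible fixed points are the admissible stationary points of
$V_N$.

For real causal filters $F=\sum_{k\geq0}F_kz^{-k}$ and $F'$, we write
\[
 \|F\|=\sum_{k\geq0}(1+k)|F_k|,\quad
 \ip{F}{F'}_N=\frac1N\sum_{k=1}^N(Fu)_k(F'u)_k,\quad
 W_N(F)=\frac1{\sqrt N}\sum_{k=1}^Nv_k(Fu)_k .
\]
The limit of $\ip{F}{F'}_N$ is denoted by $\ip{F}{F'}$, and
$|F|_u^2=\ip{F}{F}$. Define
\[
 Z_\theta(F)=\frac1{\sqrt N}\sum_{k=1}^N\varepsilon_k(\theta)(Fu)_k
 =W_N(F)-\sqrt N\ip{F}{E_\theta}_N .
\]
With $\Delta=E_{\theta'}-E_\theta$, we then have the identity
\begin{equation}\label{eq:loss}
 V_N(\theta')-V_N(\theta)=-2\sqrt N\,Z_\theta(\Delta)+N\ip{\Delta}{\Delta}_N .
\end{equation}

The letter $K$ denotes positive constants that do not depend on $\theta$ or
$N$. In statements that involve no data, $O(\cdot)$ and $o(\cdot)$ refer to
$\theta\to\theta^*$ within the set concerned. For filters they refer to the
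norm $\|\cdot\|$. Note that $\|\Sm s\|\leq K\sum_{k\geq1}k|s(k)|$.

\section{Theoretical Results}\label{sec:main}

The following assumptions are in force for the rest of the paper.

\begin{assumption}\label{as:system}
$A^*$ and $B^*$ are coprime, and the zeros of $A^*$ satisfy $\re p<0$ and
$|\im p|<\pi$.
\end{assumption}

\begin{assumption}\label{as:hold}
The input hold is known, and $\rho:=n^*-m+d-1\geq1$. Thus the system is proper
for a FOH input and strictly proper for a ZOH input.
\end{assumption}

\begin{assumption}\label{as:input}
The input is a deterministic sequence whose sample covariances converge, and
it is persistently exciting of order $2n+1$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise $v$ is a stationary zero-mean Gaussian sequence with a rational,
bounded and strictly positive spectral density.
\end{assumption}

\begin{assumption}\label{as:order}
The numerator degree is correct, and $\ell=n-n^*\geq1$.
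\end{assumption}

By conditioning, Assumption~\ref{as:input} also covers persistently exciting
stationary ergodic inputs of finite variance that are independent of $v$.
Assumption~\ref{as:hold} excludes only a biproper system under a ZOH, whose
direct feedthrough cannot be approximated by any sampled model of degree
$n>m$.

We first separate the surplus poles from the others. Near $\theta^*$ there is
a unique factorisation
\[
 A=A_0C,\qquad C(p)=1+c_1p+\dots+c_\ell p^\ell=\prod_{i=1}^{\ell}(1+\tau_ip),
\]
with $A_0$ of degree $n^*$ and close to $A^*$, and $C$ close to $1$. Indeed,
the differential $\delta A_0+A^*\delta C$ of the product is injective when
$\delta C(0)=0$, by comparing degrees. Let $\eta$ collect the
$r=n^*+m+1$ free coefficients of $A_0$ and $B$. Then $(\eta,c)$ are analytic
coordinates near $\theta^*=(\eta^*,0)$.

The \emph{surplus poles} are the zeros $p_i=-1/\tau_i=-\sigma_i+\iu\omega_i$,
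$i\leq\nu$, where $\nu=\deg C$. For $i>\nu$ we have $\tau_i=0$. Let $\Nb$ be
the set of $\theta$ in a sufficiently small neighbourhood of $\theta^*$ for
which all $\sigma_i>0$ and $|\omega_i|\leq\pi$, with $\nu<\ell$ allowed. On
$\Nb$ the polynomials $A_0$, $B$ and $C$ are pairwise coprime, and
$\sigma=\min_i\sigma_i$ tends to infinity as $\theta\to\theta^*$. Since
$\tau_i=(\sigma_i+\iu\omega_i)/(\sigma_i^2+\omega_i^2)$, for $\nu\geq1$ we
have
\begin{equation}\label{eq:cusp}
 \frac1{2\sigma}\leq c_1=\sum_i\re\tau_i\leq\frac{\ell}{\sigma},\qquad
 |\tau_i|\leq\frac1\sigma,\qquad
 \im\tau_i=O(c_1^2),\qquad c_j=O(c_1^j).
\end{equation}

Let $\kappa_\eta(t)$ be the inverse Laplace transform of $B/(p^dA_0)$,
continued to all real $t$ as an exponential polynomial, and put
$\kappa=\kappa_{\eta^*}$. It has a zero of exact order $\rho$ at $t=0$. Let
$\delta_1$ be the sequence equal to one at $k=1$ and zero elsewhere. Define
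the filters
\begin{equation}\label{eq:directions}
 \Psi=\frac{\partial\,\D[B/A_0]}{\partial\eta}\Big|_{\eta^*},\qquad
 \psi=-\Sm\kappa',\qquad
 \chi=\begin{cases}-\Sm\kappa'',&\rho\geq2,\\
                   -\kappa'(0)\,\Sm\delta_1,&\rho=1.\end{cases}
\end{equation}
Lemma~\ref{lem:split} shows that, on $\Nb$,
\begin{equation}\label{eq:expansion}
 E_\theta=\Psi(\eta-\eta^*)+c_1\psi+O(|\beta|^2),\qquad
 \beta=(\eta-\eta^*,c_1).
\end{equation}
To first order, the surplus poles therefore act as a single delay $c_1\geq0$.
The filter $\chi$ will describe the effect of sharing this delay more evenly
among them.

By Lemma~\ref{lem:indep}, the $r+2$ filters in \eqref{eq:directions} have a
positive definite Gram matrix. Gram--Schmidt orthonormalisation, in the order
listed, gives $e_1,\dots,e_{r+2}$. Put
\[
 \gamma=\ip{\psi}{e_{r+1}}>0,\qquad
 \xi_N=W_N(e_{r+1}),\qquad \zeta_N=W_N(e_{r+2}).
\]
These quantities do not depend on $\ell$. By Lemma~\ref{lem:stat},
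$(\xi_N,\zeta_N)$ converges in distribution to a non-degenerate zero-mean
Gaussian vector $(\xi,\zeta)$.

\begin{thm}[Existence of fixed points]\label{thm:fixed}
Suppose Assumptions \ref{as:system}--\ref{as:order} hold. For every
sufficiently small fixed open neighbourhood $U$ of $\theta^*$, the following
statements hold as $N\to\infty$.
\begin{enumerate}
\item The probability that $U$ contains an admissible fixed point tends to
$1/2$ if $\ell=1$, and to $0$ if $\ell\geq2$.
\item Let the output prefilters use a FOH, and let
$0<\epsilon_N=o(N^{-1/2})$. The same limits hold for the probability that some
admissible $\theta\in U$ has an update with $|\theta^+-\theta|\leq\epsilon_N$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, Statement 1]
Let $\Phi=(\Psi,\psi)$ if $\ell=1$ and $\Phi=(\Psi,\psi,\chi)$ if $\ell\geq2$.
We first find linear combinations of the instrument filters that approach
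$\Phi$.

For admissible $\theta$, the map
$(\delta A,\delta B)\mapsto A\,\delta B-B\,\delta A$ is injective. Indeed, if
its value is zero, then $A$ divides $\delta A$, while $\deg\delta A\leq n$ and
$\delta A(0)=0$. Counting dimensions, the instrument filters span
\begin{equation}\label{eq:span}
 \{\D[P/A^2]:\deg P\leq n+m\}.
\end{equation}
This space contains $\D[\partial G/\partial\eta]$, and it contains
$-\D[p^jG/C]$ for $1\leq j\leq\ell$, with $P=-p^jBA_0$. By
Lemma~\ref{lem:split}, these filters tend to $\Psi$ and $-\Sm\kappa^{(j)}$.
It remains to obtain $\chi$ when $\rho=1$ and $\ell\geq2$. In that case
$P=p^dA_0^2$ has degree $n^*+m+2\leq n+m$. Thus \eqref{eq:span} contains
$\D[p^d/C^2]=\Sm g$, where $g$ is the impulse response of $1/C^2$, and
$-\kappa'(0)\Sm g/g(1)\to\chi$ by Lemma~\ref{lem:delay}. In every case we have
a list $\Phi_\theta$ of filters in \eqref{eq:span} with
$\Phi_\theta=\Phi+o(1)$.

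At a fixed point, $Z_\theta(\Phi_\theta)=0$, that is,
\begin{equation}\label{eq:normal}
 \sqrt N\ip{\Phi_\theta}{E_\theta}_N=W_N(\Phi_\theta).
\end{equation}
Let $M$ be the Gram matrix of $\Phi$. Put $\tilde\beta=\beta$ if $\ell=1$ and
$\tilde\beta=(\beta,0)$ if $\ell\geq2$. By \eqref{eq:expansion} and
Lemma~\ref{lem:stat}, there are numbers $\alpha_N\to0$ such that
\begin{equation}\label{eq:gram}
 \big|\ip{\Phi_\theta}{E_\theta}_N-M\tilde\beta\big|
 \leq K\big(\alpha_N+\|\Phi_\theta-\Phi\|+|\beta|\big)|\beta| .
\end{equation}
For small $U$ and large $N$, the right side is at most $|M\tilde\beta|/2$.
The right side of \eqref{eq:normal} is $O_p(1)$ uniformly in $\theta$. Hence
$\beta=O_p(N^{-1/2})$, uniformly over all admissible fixed points in $U$, and
the same holds for $\theta-\theta^*$ by \eqref{eq:cusp}. Inserting this in
\eqref{eq:normal} and \eqref{eq:gram} gives, again uniformly,
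\[
 \sqrt N\tilde\beta=M^{-1}W_N(\Phi)+o_p(1).
\]
The last entry $Y_N$ of $M^{-1}W_N(\Phi)$ has a non-degenerate zero-mean
Gaussian limit. If $\ell\geq2$, the last entry of $\tilde\beta$ is zero, so a
fixed point can exist only when $|Y_N|\leq o_p(1)$. The probability of this
tends to zero. If $\ell=1$, the last entry is $c_1>0$, so a fixed point can
exist only when $Y_N\geq-o_p(1)$. The probability of this tends to $1/2$.

For the matching lower bound when $\ell=1$ we use Theorem~\ref{thm:ls} below,
whose proof does not rely on the present theorem. On $\{\xi_N>0\}$, apart from
an event of vanishing probability, the minimiser $\hat\theta$ lies in $U$ and
has one real surplus pole. It is then admissible and an interior point of the
set over which $V_N$ is minimised, so it is a fixed point. Finally,
$\Pr(\xi_N>0)\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, Statement 2]
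For $i\leq n$, the function $p^i/(p^2A)$ has relative degree at least two.
Lemma~\ref{lem:split} with $d=2$ therefore bounds $\|\D_y[p^i/A]\|$ uniformly
over admissible $\theta\in U$. The same lemma bounds $\|\D[p^i/A]\|$ for
$i\leq m$. By Young's inequality,
\[
 \frac1N\sum_{k=1}^N|\varphi_k|^2\leq\frac KN\sum_{k=1}^N(u_k^2+y_k^2)=O_p(1).
\]
If $|\theta^+-\theta|\leq\epsilon_N$, then \eqref{eq:update} and the
Cauchy--Schwarz inequality give
$Z_\theta(\Phi_\theta)=O_p(\sqrt N\epsilon_N)$. Thus \eqref{eq:normal} holds up
to a uniform $o_p(1)$ term, and the upper bounds follow as before. The lower
bound follows from Statement~1.
\end{proof}

\begin{cor}\label{cor:run}
Let the output prefilters use a FOH. Consider the event that there is a
sequence of admissible vectors $\theta_j$, converging to a point of $U$, in
which $\theta_{j+1}$ is an update of $\theta_j$ for infinitely many $j$. Its
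probability is at most $1/2+o(1)$ if $\ell=1$, and tends to $0$ if
$\ell\geq2$. The limit point is not required to have degree $n$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:run}]
For large $j$ we have $\theta_j\in U$ and $|\theta_{j+1}-\theta_j|\leq1/N$.
Apply Statement~2 of Theorem~\ref{thm:fixed} with $\epsilon_N=1/N$.
\end{proof}

\begin{rem}\label{rem:scope}
The main theorem of \cite{Pan2020} uses a FOH for both signals.
Corollary~\ref{cor:run} shows that, in this setting and with $n>n^*$, running
admissible SRIVC iterates to convergence does not define a consistent
estimator, whatever the initial value. Implementations usually reflect
unstable poles. Outside the event in the corollary, an admissible run with
reflection can converge in $U$ only if the reflection acts at every late
iteration.

We do not claim that a run stopped after finitely many steps is inaccurate, or
that the fixed point for $\ell=1$ attracts the iterates. With ZOH output
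prefilters, Statement~1 still applies. The regressor then has the unbounded
feedthrough $1/a_1$, and we do not exclude iterates that drift towards
$a_1=0$.
\end{rem}

Since stationary points may not exist, we turn to the constrained minimiser of
$V_N$. Fix $\sigma_0>0$ and $0<\omega_0<\pi$ such that the true poles are
interior points of
\[
 \Omega=\{p:\re p\leq-\sigma_0,\ |\im p|\leq\omega_0\}.
\]
Let $\Theta_\ell$ be the set of $\theta$ such that
$m+2-d\leq\deg A\leq n^*+\ell$ and all zeros of $A$ lie in $\Omega$. The
coefficients of $B$ are unrestricted. The lower bound on $\deg A$ is the
properness condition of Assumption~\ref{as:hold}. Let $\hat\theta$ and
$\hat\theta^0$ be any minimisers of $V_N$ over $\Theta_\ell$ and $\Theta_0$,
and let $\hat\nu$ be the number of surplus poles of $\hat\theta$. We write
$x_+=\max(x,0)$.

\begin{thm}[Surplus poles of the least squares estimate]\label{thm:ls}
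Suppose Assumptions \ref{as:system}--\ref{as:order} hold. Apart from events
whose probability tends to zero, the minimisers exist and the following
statements hold.
\begin{enumerate}
\item We have $\hat\theta-\theta^*=O_p(N^{-1/2})$ and
\begin{align}
 \sqrt N E_{\hat\theta}&=\sum_{i=1}^{r}W_N(e_i)e_i+(\xi_N)_+e_{r+1}+o_p(1),
 \label{eq:limit}\\
 V_N(\hat\theta^0)-V_N(\hat\theta)&=(\xi_N)_+^2+o_p(1).\label{eq:gain}
\end{align}
\item The number of surplus poles is
\[
 \hat\nu=\begin{cases}
 0,&\xi_N<0,\\ 1,&\xi_N>0,\ \zeta_N<0,\\ \ell,&\xi_N>0,\ \zeta_N>0.
 \end{cases}
\]
When $\xi_N>0$, each of them equals $-(1+o_p(1))\,\hat\nu\gamma\sqrt N/\xi_N$.
\item Counted with multiplicity, at most one surplus pole is real. All the
others lie on the edges $\im p=\pm\omega_0$ of $\Omega$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:ls}, Statement 1]
For $\theta\in\Theta_\ell$, the filter $E_\theta$ has order at most $2n$, and
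its poles have modulus at most $e^{-\sigma_0}$. By Lemma~\ref{lem:stat},
$\ip{E_\theta}{E_\theta}_N\geq\|E_\theta\|^2/K$ for large $N$. It follows from
\eqref{eq:loss} that $\|E_\theta\|=O_p(N^{-1/2})$, uniformly over all
$\theta\in\Theta_\ell$ with $V_N(\theta)\leq V_N(\theta^*)$. By
Lemma~\ref{lem:ident}, with probability tending to one, all these $\theta$ lie
in any prescribed closed ball around $\theta^*$. For a small ball, the part of
$\Theta_\ell$ inside it is compact, because the zeros of a limit polynomial
are limits of zeros. The loss is continuous there by Lemma~\ref{lem:split}.
Thus $\hat\theta$ exists and is consistent. Its rate follows from
\eqref{eq:expansion}, Lemma~\ref{lem:indep} and \eqref{eq:cusp}.

In the basis $e_1,\dots,e_{r+1}$, the coordinates of
$\sqrt N\{\Psi(\eta-\eta^*)+c_1\psi\}$ have the form $(w,\gamma\sqrt Nc_1)$,
with $w\in\mathbb R^r$. Put $w_N=(W_N(e_i))_{i\leq r}$. By \eqref{eq:loss},
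\eqref{eq:expansion} and Lemma~\ref{lem:stat},
\[
 V_N(\theta)-V_N(\theta^*)
 =|w-w_N|^2+(\gamma\sqrt Nc_1-\xi_N)^2-|w_N|^2-\xi_N^2+o_p(1),
\]
uniformly for bounded $\sqrt N\beta$. Every small $\beta$ with $c_1\geq0$ is
attained in $\Theta_\ell$, by taking $C=1+c_1p$. The minimiser therefore
satisfies $w=w_N+o_p(1)$ and
\begin{equation}\label{eq:c1}
 \gamma\sqrt N\hat c_1=(\xi_N)_++o_p(1).
\end{equation}
This proves \eqref{eq:limit}. The same argument applies to $\Theta_0$ with
$c_1=0$, and subtracting the two minima gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}, Statement 2]
Write $Z=Z_{\hat\theta}$. By \eqref{eq:limit} and Lemma~\ref{lem:stat}, we have
$\sup_{\|F\|\leq1}|Z(F)|=O_p(1)$ and
\begin{equation}\label{eq:scores}
 Z(\psi)=\gamma\min(\xi_N,0)+o_p(1),\qquad
 Z(\chi)=\gamma'\zeta_N+o_p(1)\ \text{ on }\{\xi_N>0\},
\end{equation}
where $\gamma'=\ip{\chi}{e_{r+2}}>0$. By optimality and \eqref{eq:loss},
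\begin{equation}\label{eq:opt}
 Z(\Delta)\leq K\sqrt N\|\Delta\|^2
 \quad\text{for }\Delta=E_{\theta'}-E_{\hat\theta},\ \theta'\in\Theta_\ell .
\end{equation}
We apply \eqref{eq:opt} to three changes of the surplus poles. Each time we
use that an event of the form $\{|\xi_N|\leq o_p(1)\}$ or
$\{|\zeta_N|\leq o_p(1)\}$ has vanishing probability.

First, suppose that $\xi_N<0$ and $\hat\nu\geq1$. Remove the surplus poles by
taking $\theta'=(\hat\eta,0)$. Lemma~\ref{lem:split} and \eqref{eq:cusp} give
$\Delta=-\hat c_1(\psi+o_p(1))$. Dividing \eqref{eq:opt} by $\hat c_1$ and
using \eqref{eq:c1} and \eqref{eq:scores}, we get
\[
 \gamma|\xi_N|\leq K\sqrt N\hat c_1+o_p(1)=o_p(1).
\]
Hence $\hat\nu=0$ when $\xi_N<0$. When $\xi_N>0$, \eqref{eq:c1} gives
$\hat\nu\geq1$.

Second, suppose that $\xi_N>0$ and $\hat\nu\geq2$. Lemma~\ref{lem:spread}
provides a curve $\theta(t)\in\Theta_\ell$, $t\geq0$, that starts at
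$\hat\theta$ and along which $E_{\theta(t)}$ has initial derivative
$-\chi+o_p(1)$. Divide \eqref{eq:opt} by $t$ and let $t\downarrow0$ with $N$
fixed. This gives $\zeta_N\geq-o_p(1)$. Hence $\hat\nu=1$ when
$\xi_N>0>\zeta_N$, and the surplus pole is $-1/\hat c_1$.

Third, fix $0<\delta<1$ and suppose that $\xi_N>0$, $\hat\nu\geq1$ and
$\max_{i\leq\ell}|\ell\hat\tau_i/\hat c_1-1|\geq\delta$.
Lemma~\ref{lem:equal} provides $\theta'$ with $\Delta=t(\chi+o_p(1))$ and
$0<t\leq K\hat c_1^2$. Then \eqref{eq:opt} gives
\[
 \gamma'\zeta_N\leq K\sqrt N\hat c_1^2+o_p(1)=o_p(1).
\]
Since $\delta$ is arbitrary, $\hat\tau_i=(1+o_p(1))\hat c_1/\ell$ for every
$i\leq\ell$ when $\xi_N>0$ and $\zeta_N>0$. In particular, $\hat\nu=\ell$. In
both of the last two cases, the pole locations follow from \eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}, Statement 3]
By Statement~2 we may assume $\xi_N>0$. If the assertion fails, then $\hat C$
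has a real quadratic factor with both zeros in the interior of $\Omega$. The
curve of Lemma~\ref{lem:spread} then stays in $\Theta_\ell$ for both signs of
$t$. The second argument above gives $|\zeta_N|\leq o_p(1)$, which has
vanishing probability.
\end{proof}

\begin{cor}\label{cor:white}
Suppose in addition that the noise is white with variance $\lambda$, and let
$X_0,\dots,X_r$ be independent standard Gaussian variables.
\begin{enumerate}
\item For $\ell\geq2$, the probabilities of $\hat\nu=0$, $1$ and $\ell$ tend
to $1/2$, $1/4$ and $1/4$.
\item For every $\ell\geq1$, in distribution,
\[
 N\log\frac{V_N(\hat\theta^0)}{V_N(\hat\theta)}\to(X_0)_+^2,\qquad
 \frac N\lambda|E_{\hat\theta}|_u^2\to(X_0)_+^2+\sum_{i=1}^rX_i^2 .
\]
The limits have means $1/2$ and $r+1/2$.
\item Minimising Akaike's criterion $N\log\min_{\Theta_j}V_N+2j$ over
$j=0,\dots,\ell$ selects $j=1$ with probability tending to
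$\Pr(X_0>\sqrt2)\approx0.079$, and $j\geq2$ with probability tending to zero.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:white}]
By Lemma~\ref{lem:stat}, the variables $W_N(e_i)/\sqrt\lambda$ are
asymptotically independent and standard Gaussian. Also,
$V_N(\hat\theta)/N\to\lambda$ in probability. Statements 1 and 2 now follow
from Theorem~\ref{thm:ls}. For Statement~3, note that \eqref{eq:gain} holds
with the same $\xi_N$ for all $j\geq1$, while the penalty increases with $j$.
\end{proof}

In a regular model with $\ell$ extra parameters, the two means in Statement~2
would be $\ell$ and $r+\ell$. This is the sense in which any number of surplus
poles costs half a parameter. For coloured noise, the Gaussian quadrant
formula turns the probabilities in Statement~1 into $1/2$,
$1/4-\arcsin(\varrho)/(2\pi)$ and $1/4+\arcsin(\varrho)/(2\pi)$, where
$\varrho$ is the correlation of $\xi$ and $\zeta$.

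The bound on the imaginary parts of the poles cannot be dropped from
Theorem~\ref{thm:ls}, even locally.

\begin{prop}\label{prop:alias}
Let $\rho=1$ and $\ell\geq2$, and let the input and the noise be white. For
every neighbourhood $U$ of $\theta^*$,
\[
 V_N(\hat\theta^0)-\inf\{V_N(\theta):\theta\in U,\ A\text{ stable}\}\to\infty
 \quad\text{in probability}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:alias}]
Fix $s>0$ and $\omega\in(0,\pi)$. Take $\eta=\eta^*$, and let $C$ be the
quadratic with zeros $-s\pm\iu w$, where $w\to\infty$ along
$\omega+2\pi\mathbb N$. Then $c=O(w^{-2})$, so $\theta\to\theta^*$, and the
term $Q(\eta^*,c)$ of Lemma~\ref{lem:split} is $O(w^{-2})$. Since
$B^*/(p^dA^*)=\kappa'(0)p^{-2}+O(|p|^{-3})$ at infinity, the residues at the
zeros of $C$ contribute
$-\kappa'(0)w^{-1}e^{-sk}(\sin\omega k+O(1/w))$ to the $k$th sample. Hence
\[
 wE_\theta\to F_{s,\omega}:=-\kappa'(0)\,\Sm[e^{-st}\sin\omega t].
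\]
Let $\bar F_{s,\omega}=F_{s,\omega}/|F_{s,\omega}|_u$. Given $L>0$, choose
$w=w_N$ with $w_N/\sqrt N\to|F_{s,\omega}|_u/L$. By \eqref{eq:loss},
\[
 V_N(\theta^*)-V_N(\theta)=2LW_N(\bar F_{s,\omega})-L^2+o_p(1).
\]
Apart from its first few terms, the impulse response of $F_{s,\omega}$ is a
damped sinusoid whose amplitude has a non-zero limit as $s\to0$. As the input
is white, $|F_{s,\omega}|_u^2$ grows like $1/s$, while inner products at
distinct frequencies stay bounded. For $J$ distinct frequencies, the Gaussian
limits of $W_N(\bar F_{s,\omega})$ therefore become independent as $s\to0$.
Choosing $J$ large and then $s$ small, their maximum exceeds $L$ with
probability as close to one as we wish. On that event the loss falls by at
least $L^2-o_p(1)$. Since $L$ is arbitrary and
$V_N(\theta^*)-V_N(\hat\theta^0)=O_p(1)$, the claim follows.
\end{proof}

\section{Analytical Example}\label{sec:ex}

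The quantities in Theorem~\ref{thm:ls} can be computed in closed form for
$G^*=1/(ap+1)$ with a ZOH input that is white with unit variance. Here
$\rho=1$. Put $\alpha=e^{-1/a}$. With one surplus pole,
\[
 \D\Big[\frac1{(ap+1)(\tau p+1)}\Big]
 =\frac{a}{a-\tau}\,\frac{1-\alpha}{z-\alpha}
 -\frac{\tau}{a-\tau}\,\frac{1-e^{-1/\tau}}{z-e^{-1/\tau}} .
\]
For small $\tau>0$, the second term is close to $-\tau z^{-1}/a$. A stable
surplus pole can thus supply a correction at lag one of one sign only, whereas
the noise calls for either sign with equal probability.

The entries of $\Psi$ span $(z-\alpha)^{-1}$ and $(z-\alpha)^{-2}$. From
$\kappa(t)=1-e^{-t/a}$ we obtain
\[
 \psi=-\frac1a\Big(\frac1z+\frac{\alpha-1}{z-\alpha}\Big),\qquad
 \chi=\frac{z^{-2}-z^{-1}}{a}.
\]
Let $\Pi(z)=(1-\alpha z)^2/(z-\alpha)^2$, which is an all-pass filter. Then
$e_3=-z^{-1}\Pi$, $e_4=z^{-2}\Pi$ and $\gamma=\alpha^2/a$, so that
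\[
 \xi_N=-\frac1{\sqrt N}\sum_{k=1}^Nv_k(\Pi u)_{k-1},\qquad
 \zeta_N=\frac1{\sqrt N}\sum_{k=1}^Nv_k(\Pi u)_{k-2}.
\]
For every $\ell$, the signs of these two sample correlations asymptotically
decide how many surplus poles the estimate has. Take $a=1$, white noise of
variance $0.1$ and $N=10^4$. The median of $\xi$ given $\xi>0$ is about
$0.213$, and at this value the asymptotic formula places each surplus pole
near $-63\hat\nu$.

\section{Conclusion}\label{sec:conclusion}

For held inputs, an overfitted CT denominator behaves quite differently from
an ordinary set of extra parameters. Under Assumptions
\ref{as:system}--\ref{as:order}, the SRIVC equations have an admissible
solution near the true parameter with limiting probability $1/2$ for one
surplus pole and $0$ for more. The least squares estimate over a closed stable
half-strip inside the Nyquist band remains consistent if its degree may drop.
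It retains none, one or all of the surplus poles, and for white noise they
cost half a parameter in total. In practice, repeated reflection of a very
fast pole may therefore indicate that the denominator degree is too high, and
more data will not restore the missing fixed point.

\section{Appendix}\label{sec:app}

\begin{lem}\label{lem:stat}
The following statements hold for filters of finite norm.
\begin{enumerate}
\item $\ip{F}{F'}_N\to\ip{F}{F'}$ uniformly over $\|F\|,\|F'\|\leq1$, and both
forms are bounded by $K\|F\|\|F'\|$.
\item $\sup_{\|F\|\leq1}|W_N(F)|=O_p(1)$.
\item For a finite list $\Phi$ with positive definite Gram matrix $M$, the
vector $W_N(\Phi)$ has a non-degenerate zero-mean Gaussian limit. For white
noise of variance $\lambda$, its covariance is $\lambda M$.
\item Fix $0<b<1$. Then $\|F\|\leq K|F|_u$ for all proper rational $F$ of
order at most $2n$ with poles in $|z|\leq b$.
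\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
The numbers $\ip{z^{-i}}{z^{-j}}_N$ converge, and are bounded in modulus by
$N^{-1}\sum_ku_k^2\leq K$. After division by $(1+i)(1+j)$ they converge
uniformly in $i$ and $j$, which gives Statement~1. The variance of
$W_N(z^{-i})$ is at most $K$. The square of the supremum in Statement~2 is at
most $\sum_iW_N(z^{-i})^2/(1+i)^2$, which therefore has bounded expectation.

The vector $W_N(\Phi)$ is Gaussian. The covariances of $v$ are absolutely
summable, so dominated convergence gives
$\operatorname{cov}(W_N(F),W_N(F'))\to\int F\overline{F'}\phi_v\,d\mu_u$.
Here $\mu_u$ is the spectral measure of the input, and $\phi_v>0$ is the
spectral density of the noise. This proves Statement~3.

For Statement~4, write $F\neq0$ with a monic denominator of degree $2n$ whose
zeros lie in $|z|\leq b$, and scale the numerator coefficients to unit length.
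These pairs of polynomials form a compact set on which $\|F\|$ and $|F|_u$ are
continuous. The support of $\mu_u$ has at least $2n+1$ points, so $|F|_u>0$ on
this set.
\end{proof}

\begin{lem}\label{lem:split}
Let $\theta\in\Nb$, let $\tilde C$ be a real factor of $C^2$ with
$\tilde C(0)=1$, and let $R=P/(p^dA_0^2\tilde C)$ have relative degree at
least two. Let the \emph{slow part} $q(t)$ and the \emph{fast part} $f(t)$ be
the sums of the residues of $R(p)e^{pt}$ at the zeros of $p^dA_0$ and of
$\tilde C$, so that $\D[p^dR]=\Sm q+\Sm f$.
\begin{enumerate}
\item For either value of $d$, $\Sm q$ is linear in $P$. It is analytic in the
coefficients of $(A_0,\tilde C)$ on a full neighbourhood of $(A^*,1)$, with no
condition on the zeros of $\tilde C$.
\item For either value of $d$, $\|\Sm f\|\leq K|P|\sigma^Ke^{-\sigma}$, where
$|P|$ is the norm of the coefficient vector.
\item $E_\theta$ is continuous on $\Nb$, and
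$E_\theta=Q(\eta,c)+\Sm f_\theta$, where $f_\theta$ is the fast part of
$G/p^d$ and $Q$ is analytic near $(\eta^*,0)$. At that point $Q=0$,
$\partial Q/\partial\eta=\Psi$ and $\partial Q/\partial c_j=-\Sm\kappa^{(j)}$.
Moreover, \eqref{eq:expansion} holds.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The residue at $0$ is a polynomial in $t$ of degree less than $d$, with
analytic coefficients, and $\Sm$ maps it to a finite impulse response. The
rest of $q$ is the integral of $R(p)e^{pt}/(2\pi\iu)$ over a fixed contour in
$\re p<0$ around the zeros of $A^*$. On this contour, $R$ is analytic in the
coefficients and $\|\Sm[e^{pt}]\|$ is bounded. This proves Statement~1.

For $t\geq1$, $f(t)$ is the same integral over the boundary of the half-strip
$\re p\leq1-\sigma$, $|\im p|\leq\pi+1$. Every zero $p_i$ of $\tilde C$ is at
distance at least one from this boundary. On the boundary, therefore,
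\[
 \frac1{|\tilde C(p)|}=\prod_i\frac{|p_i|}{|p-p_i|}\leq(1+|p|)^{2\ell},
 \qquad |R(p)|\leq K|P|(1+|p|)^K .
\]
Integration gives $|f(t)|\leq K|P|\sigma^Ke^{-(\sigma-1)t}$, and summation
over $t=1,2,\dots$ gives Statement~2.

If $\sigma$ is replaced by a lower bound valid throughout $\Nb$, the contour
and the bound on the integrand no longer depend on $\theta$. Dominated
convergence then shows that $\Sm f_\theta$ is continuous, including at points
where $\deg C$ drops. Let $Q$ be the image under $\Sm$ of the slow part of
$B/(p^dA_0C)$, minus $\D[G^*]$. Its derivatives are obtained by
differentiating the residues. Finally, \eqref{eq:cusp} shows that
$c_2,\dots,c_\ell$ and $\sigma^Ke^{-\sigma}$ are $O(c_1^2)$, which yields
\eqref{eq:expansion}.
\end{proof}

The next two lemmas use a standard consequence of the confluent Vandermonde
determinant. If the denominator of a strictly proper rational function has
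degree $l$ and all its zeros in $|\im p|<\pi$, then the numerator is
determined by the values of the inverse Laplace transform at any $l$
consecutive positive integers. We call this \emph{uniqueness of sampling}.

\begin{lem}\label{lem:indep}
The Gram matrix of $(\Psi,\psi,\chi)$ with respect to $\ip{\cdot}{\cdot}$ is
positive definite.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
A linear combination of these filters has the form $\Sm(s+x_0\delta_1)$, where
$s$ is the inverse Laplace transform of
\[
 \frac{A^*\delta B-B^*\delta A_0+(x_1p+x_2p^2)A^*B^*}{p^d(A^*)^2},
\]
with $x_0=0$ if $\rho\geq2$ and $x_2=0$ if $\rho=1$. This function is strictly
proper, since its denominator has degree $n^*+m+\rho+1$. If the combination is
zero, then $s(k)=0$ for $k\geq2$. By uniqueness of sampling, the numerator
vanishes, and so $x_0=0$. Comparing degrees gives $x_1=x_2=0$. Coprimeness and
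$\delta A_0(0)=0$ then give $\delta A_0=\delta B=0$. Thus the filters are
linearly independent. They have the common denominator
$z^2\prod(z-e^{p_i^*})^2$, where the $p_i^*$ are the true poles. Its degree is
$2n^*+2\leq2n$, so Statement~4 of Lemma~\ref{lem:stat} applies.
\end{proof}

\begin{lem}\label{lem:ident}
If $\theta_j\in\Theta_\ell$ and $\|E_{\theta_j}\|\to0$, then
$\theta_j\to\theta^*$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
It suffices to treat a subsequence along which $\deg A_j$ is constant and each
zero either converges in $\Omega$ or has real part tending to $-\infty$.
Factor accordingly $A_j=A_{0,j}C_j$, where $C_j\to1$ and $A_{0,j}$ tends to a
polynomial $\bar A$ of the same degree with $\bar A(0)=1$. Write
\[
 \frac{B_j}{p^dA_j}=\frac{P_j}{p^dA_{0,j}}+\frac{R_j}{C_j}
\]
with strictly proper terms, and let $s_j=q_j+f_j$ be the corresponding inverse
Laplace transforms. The coefficients of $\Sm s_j$ determine
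$s_j(1),s_j(2),\dots$ recursively, so $s_j(k)\to\kappa(k)$ for each $k\geq1$.

Let $L_j=\prod(1-e^{p_i}z^{-1})$, the product being over the zeros of $C_j$.
Then $L_j\to1$ and $(L_jf_j)(k)=0$ for $k>\ell$. Hence
$(L_jq_j)(k)\to\kappa(k)$ for $k>\ell$. Put $l=d+\deg\bar A$. The linear maps
that send $P_j$ to $((L_jq_j)(k))_{k=\ell+1}^{\ell+l}$ converge to the
sampling map for the denominator $p^d\bar A$, which is invertible. Thus $P_j$
has a limit $\bar P$, and the inverse Laplace transform of
$\bar P/(p^d\bar A)$ agrees with $\kappa$ at all integers $k>\ell$. By
uniqueness of sampling, $\bar P/\bar A=B^*/A^*$. Hence $\bar A=A^*H$ and
$\bar P=B^*H$ for a polynomial $H$ with $H(0)=1$.

In particular, $l>n^*\geq m$. The partial fraction identity now shows that
$B_j$ is the remainder of $P_jC_j$ on division by $p^dA_{0,j}$, so
$B_j\to\bar P$. Therefore $\deg(B^*H)\leq m$, which forces $H=1$.
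\end{proof}

\begin{lem}\label{lem:delay}
Let $\theta\to\theta^*$ in $\Nb$, with $\nu\geq1$.
\begin{enumerate}
\item Let $g$ be the impulse response of $1/\tilde C$, where $\tilde C$ is a
non-constant real factor of $C^2$ with $\tilde C(0)=1$. If $\tilde C=C^2$ or
$\theta\in\Theta_\ell$, then $g(1)>0$ and $\Sm g=g(1)(\Sm\delta_1+o(1))$.
\item If $\rho=1$ and $\theta\in\Theta_\ell$, then
$\Sm f_\theta=-t_\theta(\chi+o(1))$ for a number
$t_\theta\geq e^{-\sigma}/(K\sigma)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Let $-\sigma_i+\iu\omega_i$, $i\leq\mu$, now list the zeros of $\tilde C$. Let
$X$ be a sum of independent exponential variables with rates $\sigma_i$. Its
density is
\[
 \bar g(t)=t^{\mu-1}\Big(\prod_i\sigma_i\Big)\int e^{-t\sum_i\sigma_ix_i}\,dx,
\]
where the integral is over the simplex $x_i\geq0$, $\sum_ix_i=1$.
Consequently,
\begin{equation}\label{eq:tail}
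 \bar g(t')\leq(t'/t)^{\mu-1}e^{-\sigma(t'-t)}\bar g(t),\qquad 0<t\leq t'.
\end{equation}
The function $g$ is a convolution. A real zero contributes the factor
$\sigma_ie^{-\sigma_it}$, and a conjugate pair contributes
\[
 \Big(1+\frac{\omega_i^2}{\sigma_i^2}\Big)\frac{\sin\omega_it}{\omega_it}\,
 \sigma_i^2te^{-\sigma_it}.
\]
Setting all $\omega_i$ to zero gives $\bar g$, so $|g|\leq K\bar g$. If
$\theta\in\Theta_\ell$, fix $0<h\leq1$ with $\omega_0(1+h)<\pi$. Then
$g\geq\bar g/K$ on $[0,1+h]$. If instead $\tilde C=C^2$, convolve each pair
with its own copy. For $0<|\omega|\leq\pi$ and $t\leq1$,
\[
 \int_0^t\frac{\sin\omega x\,\sin\omega(t-x)}{\omega^2}\,dx\geq\frac{t^3}{K},
\]
because the integrand is non-negative and is at least $t^2/K$ on
$[t/4,3t/4]$. So $g\geq\bar g/K$ on $[0,1]$. In both cases \eqref{eq:tail}
gives $\sum_{k\geq2}k|g(k)|=o(g(1))$, which proves Statement~1.

For Statement~2, take $\tilde C=C$. The inverse Laplace transform of $G/p^d$
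is $\int_0^t\kappa_\eta(t-x)g(x)\,dx$. Its slow part is the same integral over
$(0,\infty)$, as one sees by writing $\kappa_\eta$ as a contour integral and
using $\int_0^\infty e^{-px}g(x)\,dx=1/C(p)$ for $\re p>-\sigma$. Hence
\begin{equation}\label{eq:fast}
 f_\theta(t)=-\int_0^\infty\kappa_\eta(-x)\,g(t+x)\,dx .
\end{equation}
We have $|\kappa_\eta(-x)|\leq Ke^{Kx}$. Since $\kappa_\eta(0)=0$ and
$\kappa'(0)\neq0$, we can reduce $h$ so that
$-\kappa_\eta(-x)/\kappa'(0)\geq x/2$ on $[0,h]$ for all $\eta$ near $\eta^*$.

Put $I=\int_0^hx\bar g(1+x)\,dx$. Apply \eqref{eq:tail} with $t=1+x$, multiply
by $x$, and integrate over $[0,h/2]$. This gives
\[
 \bar g(t')\leq KI\,(t')^{\mu-1}e^{-\sigma(t'-1-h/2)},\qquad t'\geq1+h .
\]
It follows that $\int_{1+h}^\infty e^{Lt}\bar g(t)\,dt=o(I)$ for every fixed
$L$. By \eqref{eq:fast},
\[
 t_\theta:=\frac{f_\theta(1)}{\kappa'(0)}\geq\frac IK,\qquad
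 \sum_{k\geq2}k|f_\theta(k)|=o(I).
\]
Thus $\Sm f_\theta=-t_\theta(\chi+o(1))$. Finally, one of the summands of $X$
has rate $\sigma$, so $I+o(I)=\mathbb E(X-1)_+\geq e^{-\sigma}/\sigma$.
\end{proof}

\begin{lem}\label{lem:spread}
Let $\theta\in\Theta_\ell$ be close to $\theta^*$, and let $C_1$ be a real
quadratic factor of $C$ with $C_1(0)=1$. There is a smooth curve $\theta(t)$
with $\theta(0)=\theta$ that lies in $\Theta_\ell$ for small $t\geq0$ and
satisfies $dE_{\theta(t)}/dt|_{t=0}=-\chi+o(1)$. If both zeros of $C_1$ are
interior points of $\Omega$, it also lies in $\Theta_\ell$ for small $t<0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Vary $\eta$ and the two free coefficients of $C_1$ linearly in $t$, keeping
$C/C_1$ fixed. The degree of the denominator is locally constant, so the
derivative of $E_{\theta(t)}$ is $\D[\delta G]$, where
\[
 \delta G=\frac{P}{A_0^2C_1C},\qquad
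 P=A_0C_1\,\delta B-BC_1\,\delta A_0-BA_0\,\delta C_1 .
\]
The polynomials $A_0$, $B$ and $C_1$ are pairwise coprime, and
$\delta A_0(0)=\delta C_1(0)=0$. The map from variations to $P$ is therefore
injective. Counting dimensions, every $P$ of degree at most $n^*+m+2$ is
attained.

If $\rho\geq2$, choose $P=p^2BA_0$. By Lemma~\ref{lem:split},
$\D[\delta G]=\D[p^2G/C_1]=-\chi+o(1)$. If $\rho=1$, choose
$P=\kappa'(0)p^dA_0^2$. By Lemma~\ref{lem:delay} with $\tilde C=C_1C$,
$\D[\delta G]=g(1)(-\chi+o(1))$, and the positive factor $g(1)$ can be removed
by rescaling $t$.

It remains to check the constraint. The zeros of $A_0$ are interior points of
$\Omega$. So are those of $C_1$, unless they are $p_1=-\sigma_1+\iu\omega_0$
and its conjugate. In that case, both choices of $P$ give
\[
 \delta C_1(p_1)=-\frac{P(p_1)}{B(p_1)A_0(p_1)}=-p_1^2(1+o(1)).
\]
Since $C_1'(p_1)=2\iu\omega_0/|p_1|^2$ and $p_1^2=|p_1|^2(1+o(1))$, the
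velocity of the zero is
\[
 -\frac{\delta C_1(p_1)}{C_1'(p_1)}=-\iu\,\frac{|p_1|^4}{2\omega_0}(1+o(1)).
\]
Its imaginary part is negative, so the pair moves into the interior of
$\Omega$.
\end{proof}

\begin{lem}\label{lem:equal}
Fix $\delta>0$. Let $\theta\in\Theta_\ell$ be close to $\theta^*$, with
$\nu\geq1$ and $\max_{i\leq\ell}|\ell\tau_i/c_1-1|\geq\delta$. Then there is
$\theta'\in\Theta_\ell$ such that $E_{\theta'}-E_\theta=t(\chi+o(1))$ with
$0<t\leq Kc_1^2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:equal}]
The hypothesis forces $\ell\geq2$. Put $C_a=(1+ap/\ell)^\ell$.

Suppose first that $\rho\geq2$. Keep $\eta$ and replace $C$ by $C_{c_1}$,
whose coefficients we denote by $c_j'$. Then $c_1'=c_1$. Since
$2c_2=c_1^2-\sum_i\tau_i^2$,
\[
 t:=c_2'-c_2=\frac12\sum_{i=1}^\ell\Big(\tau_i-\frac{c_1}\ell\Big)^2
 =\frac12\sum_{i=1}^\ell\Big|\tau_i-\frac{c_1}\ell\Big|^2
  -\sum_{i=1}^\ell(\im\tau_i)^2 .
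\]
By \eqref{eq:cusp}, $\delta^2c_1^2/(3\ell^2)\leq t\leq Kc_1^2$. The higher
coefficients are $O(c_1^3)$, and the contributions of both fast parts are
$o(c_1^2)$. The claim follows from Statement~3 of Lemma~\ref{lem:split}.

Now let $\rho=1$. Here we construct a model with equal surplus poles whose
slow part is exactly that of $\theta$. Define the polynomial $\tilde B$ by
requiring $\tilde B/(p^dA_0)$ to be the sum of the principal parts of
$BC_a/(p^dA_0C)$ at the zeros of $p^dA_0$. Then $\tilde B/(p^dA_0C_a)$ and
$B/(p^dA_0C)$ have the same principal parts at these zeros, and hence the same
slow part. In general $\deg\tilde B\leq n^*+d-1=m+1$. The degree is at most
$m$ exactly when the residues sum to zero, that is, when
\[
 J(\eta,c,a):=\frac1{2\pi\iu}\oint\frac{B\,C_a}{p^dA_0\,C}\,dp=0,
\]
where the contour is a fixed circle around $0$ and the zeros of $A^*$. The
function $J$ is analytic near $(\eta^*,0,0)$, with
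$J(\eta,0,0)=\kappa_\eta(0)=0$. On $\Nb$, \eqref{eq:cusp} gives
\[
 J=(a-c_1)\kappa_\eta'(0)+O(a^2+c_1^2).
\]
As $\kappa'(0)\neq0$, the implicit function theorem yields a solution
$a=O(c_1)$, and the last display then gives $a=c_1+O(c_1^2)>0$. Let $\theta'$
be the parameter of $\tilde B/(A_0C_a)$. It lies in $\Theta_\ell$, tends to
$\theta^*$, and satisfies
\[
 E_{\theta'}-E_\theta=\Sm f_{\theta'}-\Sm f_\theta .
\]

The numbers $\ell\re\tau_i/c_1-1$ sum to zero, and by \eqref{eq:cusp} one of
them has modulus at least $\delta/2$. Hence one of them is at least
$\delta/(2\ell)$, and $1/\sigma\geq(1+\delta/(2\ell))c_1/\ell$. The surplus
poles of $\theta'$ are at $-\sigma'$, where
$\sigma'=\ell/a\geq(1+\delta/(3\ell))\sigma$. By Lemma~\ref{lem:split},
$\|\Sm f_{\theta'}\|=o(e^{-\sigma}/\sigma)$. Statement~2 of
Lemma~\ref{lem:delay} now gives $E_{\theta'}-E_\theta=t_\theta(\chi+o(1))$.
Finally, $0<t_\theta\leq K\sigma^Ke^{-\sigma}\leq Kc_1^2$.
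\end{proof}

\end{document}
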